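\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\brk}{\underline{\mathrm{R}}}
\newcommand{\degen}{\trianglerighteq}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Improving the amortized border rank of matrix multiplication to $O(n^{9/4}\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bound $\omega<2.371177$ on the matrix multiplication exponent \citep{dupont} has been superseded by $\omega\le 9/4$ \citep{openaiA}, which leaves an unspecified factor $n^{o(1)}$ in the cost of a product. In this note, we reduce that factor to a single logarithm for amortized border rank. Over every field, a batch of quasi-polynomially many independent $n\times n$ products has border rank $O(n^{9/4}\log n)$ per product. Counting all arithmetic operations, the batch can be computed approximately at cost $O(n^{9/4}\log^4 n)$ per product. If only a lower bound $V$ on the volume of each product is prescribed, and the shapes may vary, then border rank $1000\,V^{3/4}$ per product suffices. We do not lower the exponent $9/4$ itself.
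\end{abstract}

\section{Introduction}

The cost of most of linear algebra is governed by the cost of multiplying two $n\times n$ matrices, which is $n^{\omega+o(1)}$ for an unknown exponent $\omega$. Upper bounds on $\omega$ are usually proved by computing many independent products at once, and by computing them approximately. Write $\ang{n_1,n_2,n_3}$ for the matrix multiplication tensor with these side lengths, call $n_1n_2n_3$ its \emph{volume}, and write $\brk$ for border rank \citep{bini}. The asymptotic sum inequality of \citet{schonhage} says that if a direct sum of matrix multiplication tensors of volumes $V_1,\dots,V_k\ge2$ has border rank at most $r$, then
\begin{equation}\label{eq:asi}
  V_1^{\omega/3}+\dots+V_k^{\omega/3}\le r .
\end{equation}

After \citet{strassen69} proved $\omega<2.81$, the laser method \citep{strassen87,cw} and its refinements \citep{duan,williams,alman} led to the bound $\omega<2.371177$ of \citet{dupont}. This was followed by $\omega<2.258$ \citep{openaiB} and then by $\omega\le9/4$ over $\mathbb C$ \citep{openaiA}. The last bound is proved from inequalities between polynomial multiplication tensors, and it holds over every field \citep{lu,amanov}. It has been reproved in several forms \citep{pass,li,dogan}, and \citet{amanov} show that its ingredients cannot give a smaller exponent.\footnote{A preprint of \citet{sun} announces $\omega=2$. We have not verified it. Like the later papers cited here, we take $9/4$ as the state of the art.} To our knowledge, these works bound the cost of a product only up to an unspecified factor $n^{o(1)}$, even for border rank in large batches.

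Here, we replace that factor by a logarithm.

\begin{theorem}\label{thm:square}
Let $\F$ be any field. For every sufficiently large $n$ there is $K=2^{O(\log^2n\,\log\log n)}$ such that, for all $k\ge K$,
\[
  \brk\big(\ang{n,n,n}^{\oplus k}\big)=O\big(k\,n^{9/4}\log n\big).
\]
Moreover, an arithmetic circuit over $\F(\eps)$ of size $O(k\,n^{9/4}\log^4n)$ computes the $k$ products with error $O(\eps)$. The implied constants in $K$, in the border rank and in the circuit size are absolute.
\end{theorem}

The logarithm is the price of making all the products square. Without that requirement, only a constant factor remains.

\begin{theorem}\label{thm:volume}
Over any field and for every $V\ge2$, there is a direct sum of $k\ge1$ matrix multiplication tensors, each of volume at least $V$, whose border rank is at most $1000\,k\,V^{3/4}$.
\end{theorem}

\begin{table}[b]
\centering
\begin{tabular}{l|l}
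\citet{alman} & $O(n^{2.371339})$\\ \hline
\citet{dupont} & $O(n^{2.371177})$\\ \hline
\citet{openaiA} & $n^{9/4+o(1)}$\\ \hline
This note & $O(n^{9/4}\log n)$
\end{tabular}
\caption{Border rank per product in a large batch of $n\times n$ products.}
\end{table}

By \eqref{eq:asi}, each theorem implies $\omega\le9/4$. If $\omega=9/4$, then the border rank bound in Theorem~\ref{thm:square} is optimal up to $O(\log n)$, and Theorem~\ref{thm:volume} is optimal up to its constant. The gain over the state of the art lies entirely in the lower-order factor. We do not prove $\omega<9/4$, and we claim no new bound for the exact computation of a single product.

The use of polynomial multiplication, and the idea of turning a sum of tensors with a common leg into a direct sum, are due to \citet{openaiA}. \citet{amanov} and \citet{li} perform this separation with an auxiliary polynomial product, and we follow them. Their arguments take large tensor powers and cancel auxiliary factors, which loses $n^{o(1)}$. Our construction has neither step. We pay once for three auxiliary products and hand them down a finite tree of degenerations. The new step, Lemma~\ref{lem:peel}, lets the same auxiliary product both shorten the main polynomial product and separate the resulting summands.

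Below, we define the tree and bound the border rank of its leaves, then select the leaves that give the two theorems, and finally count arithmetic operations.

\section{The construction}

A tensor is a trilinear form over $\F$ in three sets of variables, its \emph{legs} $X,Y,Z$. We ignore variables that occur in no term. We write $A\degen B$ if linear substitutions over $\F(\eps)$ on the three legs turn $A$ into $B+O(\eps)$. The border rank $\brk(B)$ is the least $r$ with $\ang r\degen B$, where $\ang r=\sum_{i=1}^rX_iY_iZ_i$. Degeneration is transitive and compatible with $\oplus$ and $\otimes$ \citep[Chapter~15]{bcs}.

We often give integer \emph{weights} to the variables so that every term has total weight at least $0$. The terms of total weight $0$ then form a degeneration. For a leg $S$, we write $A\boxplus_S B$ for the sum of two tensors that have the same $S$-variables and disjoint variables on the other two legs.

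Let $(L,S,O)$ be an ordering of the legs. With all indices starting at $0$, define
\[
  P_{L,S}(a,b)=\sum_{i<a,\ j<b}L_iS_jO_{i+j},\qquad
  J_S(m,t)=\sum_{s<m,\ s+j<t}S_sL_jO_{s+j},\qquad
  I_S(d)=\sum_{j<d}S_0L_jO_j .
\]
The first is polynomial multiplication, and $P_{L,S}(a,b)=P_{S,L}(b,a)$. The second multiplies an element of $\F[w]/(w^t)$ by a polynomial of degree less than $m$. We call it a \emph{strip} of \emph{width} $m$ and \emph{length} $t$. Reversing the indices on $L$ and $O$ exchanges the roles of these two legs, so their order does not matter. Deleting variables shortens a strip. Finally, $I_X(n_X)\otimes I_Y(n_Y)\otimes I_Z(n_Z)$ is a matrix multiplication tensor with side lengths $n_X,n_Y,n_Z$.

Evaluation and interpolation multiply modulo $\prod_{i=1}^t(w-\eps^i)$ with $t$ products, and this modulus tends to $w^t$. Hence, over every field,
\begin{equation}\label{eq:cheap}
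  \brk(J_S(m,t))\le t,\qquad \brk(P_{L,S}(a,b))\le a+b .
\end{equation}

\subsection{Tree structure}

Fix three positive integers: the \emph{step parameter} $M$, the \emph{depth} $T$ and the \emph{budget} $E$. Put
\[
  g=1+\frac2M,\qquad q=\frac1{M+2},\qquad m_0=\big(M(M+2)\big)^T .
\]
We use the complete ternary tree of depth $T$. Each node carries the following data.
\begin{itemize}
\item An \emph{orientation} $(L,S,O)$, which is an ordering of the legs. We call $S$ the \emph{shared leg} and $O$ the \emph{output leg}. The root has orientation $(X,Y,Z)$.
\item For each leg $W$, a \emph{width} $m_W$ and a \emph{ratio} $\rho_W$. At the root, $m_W=m_0$ and $\rho_W=E+2$.
\end{itemize}
The three children of a node keep its widths and ratios on $L$ and $O$. Their remaining data are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
child & orientation & width on $S$ & ratio on $S$\\ \hline
$0$ & $(S,L,O)$ & $q\,m_S$ & $g\rho_S$\\
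$1$ & $(S,O,L)$ & $q\,m_S$ & $g\rho_S-1$\\
$2$ & $(S,L,O)$ & $Mq\,m_S$ & $g\rho_S$
\end{tabular}
\end{center}
The three new widths add up to $m_S$. We say that a step from the node to any of its children \emph{uses} the leg $S$. A step to child $1$ is a \emph{switch}. Only switches change the output leg.

\subsection{Derived quantities}

\paragraph{Masses.}
The \emph{mass} of a node $v$ is $\mu_v=m_Xm_Ym_Z/m_0^3$. It is the probability of reaching $v$ by the random walk that moves to children $0,1,2$ with probabilities $q,q,Mq$.

\paragraph{Counts and loss.}
The \emph{count} $c_W$ of a node is the number of steps that use $W$ on the path to it from the root. A switch that is the $c$-th step on the path to use its leg is charged $g^{-c}$. The \emph{loss} $\ell_v$ is the total charge on the path to $v$, and $v$ is \emph{good} if $\ell_v\le E$. Ancestors of good nodes are good.

The quantity $g^{-c_W}\rho_W$ changes only at a switch that uses $W$, where it drops by the charge. Therefore
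\begin{equation}\label{eq:ratio}
  \rho_W\ge 2g^{c_W}\qquad\text{at every good node.}
\end{equation}

\paragraph{Degrees.}
Set $a_T=a_{T+1}=M^T$, and define $a_{T-1},\dots,a_0$ by
\begin{equation}\label{eq:rec}
  M(a_j-a_{j+2})=2a_{j+2}+a_{j+1}.
\end{equation}
By downward induction, $a_j$ is a positive integer divisible by $M^j$ for all $j\le T$.

\paragraph{Tensors.}
To a good node $v$ at depth $j$ with orientation $(L,S,O)$, we attach
\[
  A_v=P_{L,S}(a_j,a_{j+1})\otimes\bigotimes_{W\in\{X,Y,Z\}}J_W\big(m_W,\,m_W+u_W\big),
  \qquad u_W=\rho_Wm_W .
\]
Since $gq=1/M$, the values of $u_S$ at children $0,1,2$ are
\begin{equation}\label{eq:u}
  u_S/M,\qquad u_S/M-q\,m_S,\qquad u_S .
\end{equation}
By induction, all $m_W$ and $u_W$ at depth $j$ are integers divisible by $(M(M+2))^{T-j}$. At good nodes they are positive, so $A_v$ is well defined.

\subsection{Final assembly}

For a leaf $v$, let $B_v$ be the matrix multiplication tensor $\bigotimes_W I_W(\lceil g^{c_W}\rceil)$. Its volume is at least $g^T$. Put $K=M^Tm_0^3$, so that every $K\mu_v$ is an integer.

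\begin{theorem}\label{thm:tree}
The tensor at the root degenerates to
\[
  \bigoplus_{v\text{ a good leaf}}B_v^{\oplus K\mu_v}.
\]
Its border rank is at most $r:=(a_0+a_1)(E+3)^3m_0^3$, and
\begin{equation}\label{eq:cost}
  r\le 2K(E+3)^3\,g^{3(T+1)/4}\exp\!\big((T+1)/M^3\big).
\end{equation}
\end{theorem}

\subsection{Realizing the tree by degenerations}

The proof uses three lemmas. The first shortens a polynomial product while leaving the strip beside it intact, and recovers two more products from the part cut off. Its first and last steps are variants of the concavity and tripling degenerations of \citet{openaiA}. The new ingredient is the relation $z^\delta=w^\gamma$ between the two polynomial variables.

\begin{lemma}\label{lem:peel}
Let $a,b,h,m,\gamma$ be positive integers with $M(a-h)=2h+b$, and let $t=M\gamma$. Then $P_{L,S}(a,b)\otimes J_S(m,t)$ degenerates to
\[
  \big[P_{S,L}(b,h)\otimes J_S(m,\gamma)\big]\boxplus_S
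  \big[P_{S,O}(b,h)\otimes J_S(m,\gamma)\big]\boxplus_S
  \big[P_{S,L}(b,h)\otimes J_S(m,t)\big].
\]
\end{lemma}

\begin{proof}
Let $R=\F[w]/(w^t)$. The given tensor is the map $(x,y)\mapsto xy\in R[z]$. Here $x$, on leg $S$, is a combination of the monomials $z^iw^s$ with $i<b$ and $s<m$, and $y\in R[z]$, on leg $L$, has degree less than $a$ in $z$.

\emph{Step 1.} Put $\delta=a-h$ and $f=z^\delta-w^\gamma$, which is monic in $z$. Substitute $y=fy_1+\eps y_2$, where $\deg_zy_1<h$ and $\deg_zy_2<\delta$, and divide the output by $f$. The quotient is $xy_1+O(\eps)$, and the remainder is $\eps\,(xy_2\bmod f)$. After scaling the remainder by $1/\eps$, we obtain the degeneration
\[
  \big[P_{S,L}(b,h)\otimes J_S(m,t)\big]\boxplus_S Q,
\]
where $Q$ is multiplication by $x$ on the ring
\[
  R[z]/(f)=\F[z,w]/(w^\gamma-z^\delta,\ w^{M\gamma})=\F[z,w]/(w^\gamma-z^\delta,\ z^{M\delta}).
\]

\emph{Step 2.} This ring has the basis $z^{i'}w^j$ with $i'<M\delta$ and $j<\gamma$, which is a relabeling of the monomial basis of the remainders. In this basis,
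\[
  z^iw^s\cdot z^{i'}w^j=z^{i+i'+c\delta}\,w^{s+j-c\gamma},\qquad c=\lfloor (s+j)/\gamma\rfloor,
\]
and the product is zero if the exponent of $z$ is at least $M\delta$. In both summands, give each $S$- or $L$-variable the weight minus its $z$-degree, and each $O$-variable the weight plus its $z$-degree. All terms of the first summand have weight $0$, and the term of $Q$ displayed above has weight $c\delta$. Thus the first summand is unchanged, and $Q$ becomes $J_S(b,M\delta)\otimes J_S(m,\gamma)$.

\emph{Step 3.} We have $M\delta=2h+b$. In the factor $J_S(b,2h+b)$, give weight $1$ to $L_{i'}$ for $i'\ge h$ and weight $-1$ to $O_l$ for $l\ge h+b$. All other weights, including those on the common leg $S$, are $0$. A term $S_iL_{i'}O_l$ has $l=i+i'$ and $i<b$, so $l\ge h+b$ forces $i'>h$. Hence no term has negative weight.

The terms of weight $0$ form two groups, which have disjoint $L$-variables and disjoint $O$-variables. The terms with $i'<h$ form $P_{S,L}(b,h)$. The other group has one term for each $i<b$ and each $l$ with $h+b\le l<2h+b$. Replacing $l$ by $2h+b-1-l$ and $i'$ by $2h+b-1-i'$ identifies it with $P_{S,O}(b,h)$.
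\end{proof}

The next lemma is a form of the separation step of \citet{openaiA}; compare \citet[Proposition~3.5]{amanov} and \citet[Lemma~2.3]{li}. In those versions each summand receives one $S$-variable of the auxiliary tensor. Here it receives an interval of them, and so inherits a strip that it can use again.

\begin{lemma}\label{lem:sep}
Let $m=b_0+b_1+b_2$ be a sum of positive integers, let $o_\nu=\sum_{i<\nu}b_i$, and let $t_\nu>o_\nu$ for $\nu=0,1,2$. If $C_0,C_1,C_2$ have the same $S$-variables, then the $\boxplus_S$-sum of the three tensors $C_\nu\otimes J_S(m,t_\nu)$ degenerates to
\[
  \bigoplus_{\nu=0}^2C_\nu\otimes J_S(b_\nu,\,t_\nu-o_\nu).
\]
\end{lemma}

\begin{proof}
Let $\lambda_\nu(s)=\sum_{i=1}^{\nu}\big(2(s-o_i)+1\big)$, an affine function of slope $2\nu$. For an integer $s$, the difference $\lambda_\nu(s)-\lambda_{\nu-1}(s)$ is positive if $s\ge o_\nu$ and negative otherwise. So, for $0\le s<m$, the maximum $\lambda(s)=\max_\nu\lambda_\nu(s)$ is attained only at the $\nu$ with $o_\nu\le s<o_\nu+b_\nu$.

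Assign weights according to the strip indices. The variable $S_s$ gets $\lambda(s)$. In summand $\nu$, the variable $L_j$ gets $2\nu j$ and $O_l$ gets $-\lambda_\nu(l)$. A term of summand $\nu$ has $l=s+j$, so its weight is $\lambda(s)-\lambda_\nu(s)\ge0$. It survives exactly when $o_\nu\le s<o_\nu+b_\nu$. The summands now have disjoint $S$-variables. Subtracting $o_\nu$ from $s$ and $l$ gives the stated strips.
\end{proof}

At the leaves we use quadratic weights, as in \citet{strassen87}.

\begin{lemma}\label{lem:leaf}
For positive integers $m$ and $d$, we have $P_{L,S}(md,m)\degen\ang m\otimes I_S(d)$.
\end{lemma}

\begin{proof}
For integers $i,j\ge0$, let $\phi_i(j)=2ij-di(i+1)$ and $\phi(j)=\max_i\phi_i(j)$. Since $\phi_{i+1}(j)-\phi_i(j)=2(j-d(i+1))$, the maximum is attained at $i=\lfloor j/d\rfloor$.

Delete $O_l$ whenever $l\equiv d\pmod{d+1}$. Every other index has the form $l=i(d+1)+j'$ with $0\le j'<d$, and we give $O_l$ the weight $i^2-\phi_i(l)$. Give $S_s$ the weight $s^2$ and $L_j$ the weight $\phi(j)$. A term $S_sL_jO_l$ has $l=s+j$, so its weight is
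\[
  (s-i)^2+\big(\phi(j)-\phi_i(j)\big)\ge0 .
\]
If $s=i$, then $j=id+j'$ and the weight is $0$. Otherwise it is positive. The survivors are therefore the terms $S_sL_{sd+j'}O_{s(d+1)+j'}$ with $s<m$ and $j'<d$. They form $m$ independent copies of $I_S(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $v$ be a good node at depth $j<T$ with orientation $(L,S,O)$, and write $m=m_S$ and $u=u_S$. By \eqref{eq:rec}, Lemma~\ref{lem:peel} applies with $(a,b,h)=(a_j,a_{j+1},a_{j+2})$, $t=m+u$ and $\gamma=(m+u)/M$. Apply Lemma~\ref{lem:sep} to its three summands, in the order displayed, with widths $qm,qm,Mqm$. The result is a direct sum whose strips have lengths
\[
  \gamma\ge qm+u/M,\qquad \gamma-qm\ge u/M,\qquad t-2qm=Mqm+u .
\]
By \eqref{eq:u}, the right-hand sides are the lengths required at children $0,1,2$. The polynomial factors also have the required sizes and orientations. Tensoring with the two other strips shows that $A_v$ degenerates to the direct sum of the tensors of its good children. By induction, the root tensor degenerates to the direct sum of the tensors of the good leaves.

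At a good leaf, put $d_W=\lceil g^{c_W}\rceil$. Then $d_W\le\rho_W$ by \eqref{eq:ratio}. So the strip on $W$ restricts to a full product of polynomials with $m_W$ and $m_Wd_W$ coefficients, and Lemma~\ref{lem:leaf} turns it into $\ang{m_W}\otimes I_W(d_W)$. With $d=1$, the same lemma turns $P_{L,S}(M^T,M^T)$ into $\ang{M^T}$. Altogether we get $M^Tm_Xm_Ym_Z=K\mu_v$ copies of $B_v$.

The root has border rank at most $r$ by \eqref{eq:cheap}. To prove \eqref{eq:cost}, put $y=1/M\le1$ and $\kappa=g^{3/4}+y^3$. Taylor's theorem gives $g^{3/4}\ge1+\frac32y-\frac38y^2$. Hence
\[
  \Big(\kappa-\frac y2\Big)^2\ge\Big(1+y-\frac38y^2+\frac38y^3\Big)^2
  =1+2y+\frac{y^2}4+\frac{57y^4-18y^5+9y^6}{64}\ge g+\frac{y^2}4,
\]
that is, $\kappa^2\ge g+y\kappa$. Equation~\eqref{eq:rec} reads $a_j=ga_{j+2}+ya_{j+1}$, so downward induction gives $a_j\le\kappa^{T+1-j}M^T$. Thus $a_0+a_1\le2\kappa^{T+1}M^T$, and \eqref{eq:cost} follows from $\kappa\le g^{3/4}\exp(y^3)$.
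\end{proof}

\section{Choosing the parameters}

If we keep a set of good leaves of total mass $\mu$, Theorem~\ref{thm:tree} gives $K\mu$ matrix products. Their border rank per product is at most
\begin{equation}\label{eq:per}
  \frac{r}{K\mu}\le\frac{2(E+3)^3}{\mu}\,g^{3(T+1)/4}\exp\!\big((T+1)/M^3\big).
\end{equation}
We estimate $\mu$ using the random walk from the root, in which each step is a switch independently with probability $q$.

\subsection{Products of prescribed volume}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Fix a leg $W$ and $c\ge1$. At most one step of the walk is the $c$-th to use $W$. Whether a step has this property is determined before it is taken, and it is then a switch with probability $q$. The expected loss of a leaf is therefore at most
\[
  3q\sum_{c\ge1}g^{-c}=\frac{3qM}2<\frac32 .
\]
Take $E=3$. By Markov's inequality, the good leaves have mass at least $1/2$. Take $T=\lceil\log_gV\rceil$, so that all volumes are at least $V$. For fixed $V$ and $M\to\infty$, we have $T=O(M)$ and $g^{T+1}\to V$. So \eqref{eq:per} is at most $(864+o(1))V^{3/4}$, which is below $1000\,V^{3/4}$ for large $M$.
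\end{proof}

\subsection{Square products}

For large $n$, we choose
\begin{equation}\label{eq:par}
  M=\lceil10\ln n\rceil,\qquad H=\big\lceil\tfrac12\log_gn\big\rceil+2M,\qquad T=6H,\qquad E=140 .
\end{equation}
Then $H=\frac14M\ln n+O(M)=\Theta(M^2)$. We will also use $g^M\le e^2$.

\begin{lemma}\label{lem:walk}
With the parameters \eqref{eq:par}, the good leaves whose three counts are all at least $\log_gn$ have total mass $\Omega(1/\log n)$.
\end{lemma}

\begin{proof}
\emph{Rounds.} Group the steps into $3H$ rounds of two steps. The \emph{label} of a round is the output leg at its start, so the first label is $Z$. We consider only walks with at most one switch in each round and none in the last round.

Suppose a round starts with orientation $(L,S,O)$. With probability $(1-q)^2$ it has no switch; it then uses $S$ and $L$ once each, and the next label is $O$. A switch in the first step only gives the next label $L$, and a switch in the second step only gives $S$. Each of these two events has probability $p=q(1-q)$. In particular, the sequence of labels determines the positions of the switches, and hence the counts and the loss.

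\emph{Marks.} Write $(1-q)^2=p+\sigma$, where $\sigma=(1-q)(1-2q)$. A \emph{marked sequence} is a sequence of $3H$ labels, starting with $Z$, together with a set of marked gaps between consecutive rounds that contains every gap where the label changes. If it has $N$ marks, its \emph{value} is $p^N\sigma^{3H-1-N}$. The probability of a sequence of labels, under our restriction on switches, is $(1-q)^2$ times the sum of the values of its markings. So it suffices to find marked sequences of total value $\Omega(1/\log n)$ that have the required counts and loss.

The marks cut the rounds into blocks of constant label. Let $D_W$ be the number of rounds with label $W$, and $j_W$ the number of blocks with label $W$. Put $\Lambda=3pH=\frac34\ln n+O(1)$. We keep the marked sequences with
\begin{equation}\label{eq:window}
  |D_X-H|\le M,\qquad|D_Y-H|\le M,\qquad \Lambda\le j_X,j_Y,j_Z\le\Lambda+\sqrt\Lambda .
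\end{equation}
Since $D_X+D_Y+D_Z=3H$, we also have $|D_Z-H|\le2M$. There are $\Omega(M^2\Lambda^{3/2})$ choices for these six numbers. For large $n$, the number of marks $N=j_X+j_Y+j_Z-1$ is at most $M$, so there are at most $M$ switches.

\emph{Counts.} Every round that has no switch and whose label is not $W$ uses $W$. Therefore
\[
  c_W\ge3H-D_W-M\ge2H-3M\ge\log_gn .
\]

\emph{Total value.} Fix the six numbers in \eqref{eq:window}. A marked sequence is then specified by the order of the labels of its blocks and, for each $W$, a composition of $D_W$ into $j_W$ positive parts. All these sequences have the same value, and their total value is
\[
  p^N\sigma^{3H-1-N}\cdot\frac{N!}{j_X!\,j_Y!\,(j_Z-1)!}\cdot\prod_W\binom{D_W-1}{j_W-1}.
\]
We estimate the factors in turn. Since $\sigma=1-3p+O(p^2)$ and $Hp^2=O(1)$, we have $\sigma^{3H}=\Omega(e^{-3\Lambda})$. The three parts of the multinomial coefficient are $N/3+O(\sqrt N)$, so it is $\Omega(3^N/\Lambda)$ by Stirling's formula. Since $Mj_W/H=O(1)$,
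\[
  \binom{D_W-1}{j_W-1}\ge\frac{(H-3M)^{j_W-1}}{(j_W-1)!}=\Omega\Big(\frac{H^{j_W-1}}{(j_W-1)!}\Big).
\]
Using $N=2+\sum_W(j_W-1)$, and Stirling's formula once more, the total value is
\begin{equation}\label{eq:value}
  \Omega\Big(\frac{p^2}{\Lambda}\prod_W\frac{e^{-\Lambda}\Lambda^{j_W-1}}{(j_W-1)!}\Big)=\Omega\big(p^2\Lambda^{-5/2}\big).
\end{equation}

\emph{Loss.} Keep the six numbers fixed, and choose the marked sequence uniformly at random. Number the rounds with label $W$ by $\tau=1,\dots,D_W$. A switch in the $\tau$-th of these rounds uses a leg other than $W$. That leg was also used in every earlier round with label $W$ and no switch. So the switch is charged at most $g^{M-\tau}\le e^2g^{-\tau}$.

A switch can occur only in the last round of a block. The last rounds of the blocks with label $W$ are $\tau=D_W$ and a uniformly random $(j_W-1)$-element subset of $\{1,\dots,D_W-1\}$. For large $n$, we have $(j_W-1)/(D_W-1)=(3+o(1))/M\le4/M$. The expected loss is thus at most
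\[
  3e^2\Big(1+\frac4M\sum_{\tau\ge1}g^{-\tau}\Big)=9e^2<70 .
\]
By Markov's inequality, at least half of the value in \eqref{eq:value} comes from sequences with loss at most $140$. Summing over the choices in \eqref{eq:window} gives total value $\Omega(M^2p^2/\Lambda)=\Omega(1/\log n)$.
\end{proof}

\begin{proof}[Proof of the border rank bound in Theorem~\ref{thm:square}]
Keep the leaves of Lemma~\ref{lem:walk}, and let $\mu$ be their mass. Each of their tensors $B_v$ restricts to $\ang{n,n,n}$. Since $T+1\le3\log_gn+12M+7$, we have $g^{3(T+1)/4}=O(n^{9/4})$. Since $T=O(M^2)$, the exponential in \eqref{eq:per} is $O(1)$. So a batch of $k_0=K\mu\le K$ products has border rank at most
\begin{equation}\label{eq:r}
  r=O\big(k_0\,n^{9/4}\log n\big).
\end{equation}
Also $\log K=O(T\log M)=O(\log^2n\,\log\log n)$. For $k\ge K$, use $\lceil k/k_0\rceil\le2k/k_0$ such batches.
\end{proof}

\section{Counting all arithmetic operations}

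It remains to bound the circuit size in Theorem~\ref{thm:square}. As above, it suffices to treat one batch of $k_0$ products. We view each tensor as a bilinear map with inputs on $X$ and $Y$ and outputs on $Z$.

Each of the four factors of the root tensor is the sum of all terms whose indices lie in three intervals and satisfy one linear equation with coefficients $\pm1$. After reversing and shifting indices, the factor therefore computes some of the coefficients of a product of two polynomials, with output on $Z$. By Kronecker substitution, the whole root tensor is computed by one product of univariate polynomials of degree $O(r)$. Over any field, this takes $O(r\log r\log\log r)$ operations \citep{ck}.

The degeneration of Theorem~\ref{thm:tree} consists of $O(T)$ layers of linear maps on each leg. To compose the layers we replace $\eps$ in each by a suitable power of $\eps$, which changes only the constants in the circuit. No layer increases the number of variables, so every leg always has at most $r$ of them.

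All these maps scale, relabel or delete variables, except in Step~1 of Lemma~\ref{lem:peel}. That step uses the map $(y_1,y_2)\mapsto fy_1+\eps y_2$ and division with remainder by $f$, or their transposes, depending on the orientation. As $f$ is a binomial, the matrix of the first map has $O(1)$ nonzero entries in each row and column. Division by $f$ forms running sums of coefficients along the disjoint chains $z^iw^j,\,z^{i-\delta}w^{j+\gamma},\dots$, and its transpose forms running sums in the opposite direction. So each layer costs $O(r)$ operations.

We have $T=O(\log^2n)$ and $\log r=O(\log^2n\,\log\log n)$. By \eqref{eq:r}, the circuit has size
\[
  O\big(rT+r\log r\log\log r\big)=O\big(k_0\,n^{9/4}\log^3n\,(\log\log n)^2\big).
\]
This is $O(k_0\,n^{9/4}\log^4n)$, which completes the proof of Theorem~\ref{thm:square}. Over $\mathbb R$ or $\mathbb C$, substituting a small number for $\eps$ gives circuits of this size that approximate the batch to any desired accuracy.

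\section{Discussion}

We have shown that, for amortized border rank, the exponent $9/4$ is reached with a logarithmic overhead for square products, and with a constant overhead when the shapes may vary. The logarithm enters only through Lemma~\ref{lem:walk}, as the cost of balancing the three counts. The argument does not give a comparable exact algorithm for one product: the batch is quasi-polynomially large, and the order of the degeneration may grow exponentially with the depth of the tree. By \eqref{eq:asi}, a constant below $1$ in Theorem~\ref{thm:volume}, for any one value of $V$, would prove $\omega<9/4$. We do not know whether such a constant is possible.

\begin{thebibliography}{99}

\bibitem[Alman et~al.(2025)]{alman}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

\bibitem[Amanov et~al.(2026)]{amanov}
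A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[Bini et~al.(1979)]{bini}
D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Information Processing Letters}, 8:234--235, 1979.

\bibitem[B\"urgisser et~al.(1997)]{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Cantor and Kaltofen(1991)]{ck}
D.~G. Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica}, 28:693--701, 1991.

\bibitem[Coppersmith and Winograd(1990)]{cw}
D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation}, 9:251--280, 1990.

\bibitem[Do\u{g}an et~al.(2026)]{dogan}
M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

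\bibitem[Duan et~al.(2023)]{duan}
R.~Duan, H.~Wu, and R.~Zhou. Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023.

\bibitem[Dupont et~al.(2026)]{dupont}
E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem[Li(2026)]{li}
B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

\bibitem[L\"u(2026)]{lu}
H.~L\"u. Polynomial separation of a shared tensor leg and matrix multiplication in arbitrary characteristic. arXiv:2610.18914, 2026.

\bibitem[OpenAI(2026a)]{openaiA}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem[OpenAI(2026b)]{openaiB}
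OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Pass(2026)]{pass}
R.~Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

\bibitem[Sch\"onhage(1981)]{schonhage}
A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM Journal on Computing}, 10:434--455, 1981.

\bibitem[Strassen(1969)]{strassen69}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numerische Mathematik}, 13:354--356, 1969.

\bibitem[Strassen(1987)]{strassen87}
V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{Journal f\"ur die reine und angewandte Mathematik}, 375/376:406--443, 1987.

\bibitem[Sun(2026)]{sun}
Z.-W. Sun. Tensor degenerations for matrix multiplication. arXiv:2610.13971, 2026.

\bibitem[Vassilevska Williams et~al.(2024)]{williams}
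V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. In \emph{SODA}, 2024.

\end{thebibliography}

\end{document}
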